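# Bidding in day-ahead electricity markets: the limits of fixed quantities and of dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Stochastic Bidding Problem (SBP), a Generation Company (GC) with $m$ generators and linear costs bids in a uniform-price market against finitely many scenarios of competitor bids. De Boeck et al. enclose its optimal value between those of a relaxation (SBP-R) and of a restriction to full-capacity bids (SBP-Q), which they solve in time $2^m$ times a polynomial. They ask whether SBP-Q approximates SBP within a constant factor, and on which instances it is accurate. We show that no constant factor exists. We then determine the exact worst-case ratio in terms of three parameters of the generators that are partly loaded in an optimal solution of SBP-R. A polynomial-time rounding of that solution achieves this ratio.

We also prove lower bounds on the running time for SBP-Q and SBP, valid even with zero costs. Unless FPT = W[1], neither problem can be solved in time $2^{o(m)}$ times a polynomial. Without any complexity assumption, we construct markets of polynomial size on which a formulation that is exact for all scenario probabilities must be large. A recurrence built from maxima and positive combinations needs $\Omega(2^m/\sqrt m)$ operations. A linear program in which the probabilities enter only the objective needs $2^{\Omega(m)}$ inequalities.

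*Keywords:* Electricity markets, Strategic bidding, Worst-case analysis, Dynamic programming, Lower bounds

## 1. Introduction

A large producer in a day-ahead market influences the price at which all of its output is paid. Offering slightly too much can make this price collapse, so bid quantities matter as well as bid prices. Optimizing both under uncertainty is difficult, and a common simplification is to offer every generator at full capacity. This paper studies how much profit the simplification can lose, and how fast the simplified problem can be solved.

Fampa et al. (2008) formulate the *Stochastic Bidding Problem* (SBP) as a bilevel program and study its version with fixed quantities, SBP-Q. Fampa & Pimentel (2015, 2017) give a genetic algorithm and linear relaxations for that version. De Boeck et al. prove that both problems are strongly NP-hard. They solve SBP-Q by dynamic programming (DP) over the $2^m$ subsets of generators, and a relaxation SBP-R in polynomial time. In their experiments the two values differ by a few percent at most. Their worst example has a ratio of $3/2$ between SBP and SBP-Q. They leave open whether this ratio is bounded and what structure keeps it close to 1.

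Other restrictions on bids have been analyzed. Kastl (2012) bounds the loss caused by limiting the number of steps in a bid, under regularity assumptions. Golrezaei & Sahoo (2024) obtain tight ratios between classes of step bids for a value-maximizing buyer. In both works the bidder chooses the lengths of the steps. Closer to our analysis is robust pricing, where the factor $1+\ln\rho$ for values in $[1,\rho]$ and its discrete version are known (Ball & Queyranne, 2009; Eren & Maglaras, 2010). They correspond to the case $\theta=1$ of Lemma 3 below.

As for running time, a DP over subsets cannot be presumed optimal. Following the refutation of the Exponential Time Hypothesis, Koana et al. (2026) obtain subexponential algorithms for Hamiltonicity and for set cover with sets of bounded size. Recent preprints (arXiv:2612.13406, Section 8; arXiv:2612.10657) instead base single-exponential lower bounds on FPT $\ne$ W[1], and we borrow this approach. Unconditional bounds are known in restricted models: for DP on the assignment problem (Jerrum & Snir, 1982; Hertrich & Stargalla, 2026) and for linear formulations of matching (Rothvoss, 2017). To our knowledge, no bound of these kinds has been published for SBP or SBP-Q.

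We make two contributions. The first is the exact worst-case ratio of SBP-Q, against both SBP and SBP-R (Theorem 2). It depends on how many scenarios leave a generator partly loaded, on the spread of its margin over these scenarios, and on its share of the profit. The second is a construction that turns any separable function of the offer curve into an expected profit (Lemma 8). It shows that the exponent $m$ in the algorithm of De Boeck et al. is optimal up to a constant factor unless FPT = W[1] (Theorem 10). It also shows that the base 2 is optimal among recurrences of their kind (Theorem 12), and that exact linear formulations have exponential size (Theorem 13).

Section 2 recalls the model. Section 3 treats the loss due to fixed quantities, and Section 4 the running time. Section 5 lists the remaining questions.

## 2. The stochastic bidding problem

### *2.1. Problem description*

We use the model of De Boeck et al. Generator $j\in\{1,\dots,m\}$ has capacity $\overline q_j>0$ and unit cost $c_j$, with $0\le c_1\le\dots\le c_m\le\overline\pi$, where $\overline\pi$ is the price cap. Put $C_j=\overline q_1+\dots+\overline q_j$ and $C_0=0$. Let $c(x)$ be the cost of producing $x$ when generators are loaded in the order of their indices.

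Scenario $s\in S$ has a probability $p_s$, a demand $d_s>0$, and competitor bids written as (price, quantity). Their prices lie in $(0,\overline\pi]$ and their total quantity exceeds $d_s$. The residual demand $r^s(\pi)$ is $d_s$ minus the quantity that competitors offer strictly below $\pi$.

Let $Q(\pi)$ and $Q^-(\pi)$ be the quantities that the GC offers at prices at most $\pi$ and strictly below $\pi$. The spot price $\pi^s$ is the lowest price at which the cumulative offer of all producers exceeds $d_s$. At equal prices, the GC precedes its competitors and its cheaper generators are loaded first. Thus

$$\pi^s\ge\pi\iff Q^-(\pi)\le r^s(\pi),\tag{1}$$

and the GC sells $\min\{Q(\pi^s),r^s(\pi^s)\}$ at price $\pi^s$. This quantity is at least $Q^-(\pi^s)$.

### *2.2. Variants of SBP*

All three problems maximize the expected profit.

1. In SBP, generator $j$ submits one bid $(\pi_j,q_j)$ with $c_j\le\pi_j\le\overline\pi$ and $0\le q_j\le\overline q_j$. It produces the accepted part of this bid.
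2. In SBP-Q, we also require $q_j=\overline q_j$.
3. In SBP-R, the GC submits any number of bids, of total quantity at most $C_m$. Selling $x$ costs $c(x)$.

Their optimal values, denoted $z$, $z^Q$ and $z^R$, satisfy $z^Q\le z\le z^R$. An optimal solution of SBP-R can be found in polynomial time (De Boeck et al., Lemma 9).

### *2.3. Bids in merit order*

The next lemma bounds the profit in a scenario without locating its spot price.

**Lemma 1.** *Consider a solution of SBP-Q with $\pi_1\le\dots\le\pi_m$. If $Q^-(\pi)\le x\le\min\{Q(\pi),r^s(\pi)\}$, then its profit in scenario $s$ is at least $\pi x-c(x)$.*

*Proof.* By (1), $\pi^s\ge\pi$. Let $x'$ be the quantity sold. If $\pi^s=\pi$, then $x'=\min\{Q(\pi),r^s(\pi)\}\ge x$. Otherwise $x'\ge Q^-(\pi^s)\ge Q(\pi)\ge x$. Generators are loaded by increasing cost, and each loaded generator has $c_j\le\pi_j\le\pi^s$. The profit is therefore $\pi^sx'-c(x')\ge\pi^sx-c(x)\ge\pi x-c(x)$. □

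## 3. The loss due to fixed quantities

### *3.1. Split generators*

Fix an optimal solution of SBP-R, and let $v_s$ be its spot price in scenario $s$. Let $x_s$ be the smaller of the quantity sold and the total capacity of the generators with $c_j<v_s$. Put $P_s=v_sx_s-c(x_s)$. Only units without a positive margin have been discarded, so $z^R\le\sum_sp_sP_s$. Moreover,

$$x_s\le r^s(v_s),\qquad x_s<x_t\Rightarrow v_s\le v_t,\qquad x_s>C_{j-1}\Rightarrow v_s>c_j.\tag{2}$$

For the second property, note that $v_t<v_s$ gives $Q(v_t)\le Q^-(v_s)$. The GC then sells no more in $t$ than in $s$, and the truncation preserves this order.

Scenario $s$ *splits* generator $j$ if $C_{j-1}<x_s<C_j$. Let $S_j$ be the set of these scenarios. The sets $S_j$ are disjoint. For $s\in S_j$, the *margin* is $\mu_s=v_s-c_j>0$.

Let $N\ge2$ be an integer, $\rho>1$ and $0<\theta\le1$. The solution has *type* $(N,\rho,\theta)$ if, for every generator $j$:

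- at most $N$ scenarios split $j$;
- $\mu_s\le\rho\mu_t$ for all $s,t\in S_j$;
- $\mu_s(x_s-C_{j-1})\le\theta P_s$ for all $s\in S_j$, that is, the split generator earns at most a share $\theta$ of the profit.

An instance has this type if some optimal solution of SBP-R has it. Define

$$\delta=1-\rho^{-1/(N-1)},\qquad \tau=\frac{\theta}{\theta+(1-\theta)\delta},\qquad \Gamma(N,\rho,\theta)=1+\delta\sum_{i=1}^{N-1}\tau^i.$$

Summing the series gives

$$\Gamma(N,\rho,1)=1+(N-1)\delta,\qquad \Gamma(N,\rho,\theta)=\frac{1-\theta\tau^{N-1}}{1-\theta}\quad(\theta<1).\tag{3}$$

**Theorem 2.** *Over the instances of type $(N,\rho,\theta)$,*

$$\max\frac{z}{z^Q}=\max\frac{z^R}{z^Q}=\Gamma(N,\rho,\theta),$$

*where $0/0$ is read as 1. From an optimal solution of SBP-R of this type, a solution of SBP-Q of value at least $z^R/\Gamma(N,\rho,\theta)$ can be computed in polynomial time.*

The theorem follows from Propositions 4 and 5. We write $\Gamma$ when the parameters are clear.

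### *3.2. Pricing one generator*

Suppose a split generator must be offered in full at one price. In scenarios with a lower spot price it is rejected, and the GC keeps a share at least $1-\theta$ of its profit. In scenarios with a higher spot price, it may pull that price down to its own bid. The following lemma quantifies the best compromise.

**Lemma 3.** *Let $0<\mu_1\le\dots\le\mu_N\le\rho\mu_1$ and $w_1,\dots,w_N\ge0$. Put*

$$T_i=\sum_{t\ge i}\frac{w_t}{\mu_t},\qquad F_i=(1-\theta)\sum_{t<i}w_t+\mu_iT_i.$$

*Then $\sum_tw_t\le\Gamma\max_iF_i$. For the data determined by*

$$\mu_i=\rho^{(i-1)/(N-1)},\qquad T_i=\tau^{i-1}/\mu_i\qquad(1\le i\le N),\tag{4}$$

*all $F_i$ equal 1 and $\sum_tw_t=\Gamma$.*

*Proof.* Let $G_i=\sum_{t<i}w_t+\mu_iT_i$, so that $G_1=F_1$ and $G_N=\sum_tw_t$. For $i\ge2$, write $\xi_i=\ln(\mu_i/\mu_{i-1})$ and $\delta_i=1-e^{-\xi_i}$. Then $\sum_i\xi_i\le\ln\rho$, and

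$$F_i=(1-\theta)G_i+\theta\mu_iT_i,\qquad G_i-G_{i-1}=\delta_i\mu_iT_i.\tag{5}$$

The inequality is trivial if all weights vanish. Otherwise, scale them so that $\max_iF_i=1$.

CASE 1: $\theta=1$. Here $\mu_iT_i\le1$. Since $1-e^{-\xi}$ is increasing and concave, $G_N\le1+\sum_i\delta_i\le1+(N-1)\delta$.

CASE 2: $\theta<1$. Put $k=(1-\theta)/\theta$ and $R_i=1-(1-\theta)G_i$. Then $R_1\ge\theta$, and (5) gives $R_i\ge\theta\mu_iT_i\ge0$. Hence

$$R_{i-1}=R_i+(1-\theta)\delta_i\mu_iT_i\le(1+k\delta_i)R_i.$$

The function $\ln(1+k(1-e^{-\xi}))$ is increasing and concave for $\xi\ge0$, so

$$\theta\le R_N\prod_{i\ge2}(1+k\delta_i)\le R_N(1+k\delta)^{N-1}=R_N\tau^{-(N-1)}.$$

By (3), $G_N=(1-R_N)/(1-\theta)\le\Gamma$.

In (4), the $T_i$ are positive and decreasing, so they define positive weights. We have $\delta_i=\delta$, $\mu_iT_i=\tau^{i-1}$ and $F_1=G_1=1$. By (5), $G_N=\Gamma$ and

$$F_i-F_{i-1}=\tau^{i-2}\big((1-\theta)\delta\tau+\theta\tau-\theta\big)=0.\qquad\square$$

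### *3.3. Rounding a solution of SBP-R*

Although the generators interact through the spot prices, Lemma 3 can be applied to each of them separately.

**Proposition 4.** *An optimal solution of SBP-R of type $(N,\rho,\theta)$ can be converted in polynomial time into a solution of SBP-Q of value at least $z^R/\Gamma$.*

*Proof.* Let $u_0=0$ and $u_j=\min\{v_s:x_s\ge C_j\}$, with $u_j=\overline\pi$ if this set is empty. The $u_j$ are nondecreasing. By (2), $u_{j-1}\le v_s\le u_j$ for $s\in S_j$.

Offer generator $j$ in full at $\pi_j=u_j$ if $S_j$ is empty. Otherwise, offer it at a price $\pi_j\in\{v_s:s\in S_j\}$ to be chosen below. For any such choice, $\pi_1\le\dots\le\pi_m$. Each $\pi_j$ is at most $u_j$, and equals either $\overline\pi$ or some $v_t$ with $x_t>C_{j-1}$. Therefore (2) gives $\pi_j\ge c_j$ and, for all $s$ and $j$,

$$x_s\ge C_j\Rightarrow\pi_j\le v_s,\qquad x_s\le C_{j-1}\Rightarrow\pi_j\ge v_s.\tag{6}$$

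We bound the new profit in each scenario $s$.

CASE 1: $s$ splits no generator. By (6), $Q^-(v_s)\le x_s\le Q(v_s)$. Lemma 1 gives a profit of at least $P_s$.

CASE 2: $s\in S_j$ and $\pi_j\ge v_s$. Now $Q^-(v_s)\le C_{j-1}\le Q(v_s)$ and $C_{j-1}\le r^s(v_s)$. Lemma 1 gives at least

$$v_sC_{j-1}-c(C_{j-1})=P_s-\mu_s(x_s-C_{j-1})\ge(1-\theta)P_s.$$

CASE 3: $s\in S_j$ and $\pi_j\le v_s$. Now $Q^-(\pi_j)\le C_{j-1}<x_s<C_j\le Q(\pi_j)$ and $x_s\le r^s(v_s)\le r^s(\pi_j)$. Let $K=c_jx_s-c(x_s)\ge0$, so that $P_s=\mu_sx_s+K$. Lemma 1 gives at least

$$(\pi_j-c_j)x_s+K\ge\frac{\pi_j-c_j}{\mu_s}P_s.$$

The bounds for $s\in S_j$ depend only on $\pi_j$. Number the scenarios of $S_j$ by increasing margin and put $w_t=p_tP_t$. If $\pi_j=c_j+\mu_i$, they contribute at least $F_i$ to the expected profit. Choose $i$ to maximize $F_i$. By Lemma 3, the contribution is at least $\sum_{s\in S_j}p_sP_s/\Gamma$. If $|S_j|<N$, the lemma is applied after appending zero weights at the largest margin, which leaves $\max_iF_i$ unchanged.

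Summing over $j$ and over the scenarios of Case 1 proves the bound. The construction needs only sorting and partial sums. □

### *3.4. Extremal instances*

**Proposition 5.** *For every $(N,\rho,\theta)$, there is an instance of that type with $z=z^R=\Gamma$ and $z^Q=1$. It has $N$ scenarios, zero costs, competitor prices in $[1,\rho]$ and at most two generators. If $m\ge2$ and $\theta<1/m$, it can instead be built with $m$ identical generators.*

*Proof.* Take the data (4) and $\overline\pi=\rho$. Scenario $t$ has demand 1, one competitor bid $(\mu_t,2)$, and probability $w_t/\mu_t$. These probabilities sum to $T_1=1$.

The generators have capacities $1-\theta$ and $2$, the first being omitted if $\theta=1$. In the second version, all $m$ capacities equal $(1-\theta)/(m-1)$. In both versions the total capacity exceeds 1, and it drops to $1-\theta$ when a largest generator is removed.

No bids earn more than $\mu_t$ in scenario $t$. Offering exactly one unit in total, at price 1, earns $\mu_t$ in every scenario. Hence $z=z^R=\sum_tw_t=\Gamma$. Only the last generator is split, and its share of the profit is $\theta$, so the instance has the required type.

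Consider a solution of SBP-Q. Let $\pi$ be the bid price of the generator of capacity 2 or, in the second version, the highest bid price.

- If $\mu_t\ge\pi$, the spot price is at most $\pi$ because $Q(\pi)>1$. The profit is at most $\pi$.
- If $\mu_t<\pi$, the bid at $\pi$ is rejected. The profit is at most $(1-\theta)\mu_t$.

Let $i$ be the first index with $\mu_i\ge\pi$. The expected profit is at most $F_i=1$, and Proposition 4 gives $z^Q=1$. □

### *3.5. Consequences*

The example of De Boeck et al. has zero cost, two scenarios and competitor prices 5 and 10. Since $\Gamma(2,2,1)=3/2$, it is extremal for its type. Theorem 2 also yields bounds that each involve a single parameter.

**Corollary 6.**

*(a) If $|S|\ge2$, then $z^R\le|S|\,z^Q$. The ratio $z/z^Q$ can be arbitrarily close to $|S|$, even with one generator and with all competitor prices within any prescribed factor $1+\eta>1$ of each other.*

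*(b) If all competitor prices lie in $[\underline\lambda,\overline\lambda]$, where $c_m<\underline\lambda<\overline\lambda$, then*

$$z^R\le\Big(1+\ln\frac{\overline\lambda-c_m}{\underline\lambda-c_m}\Big)z^Q.$$

*The factor is best possible, even with $z$ in place of $z^R$.*

*(c) Let $\theta<1$. If $\overline q_j\le\theta C_j$ for every generator that is split in a given optimal solution of SBP-R, then $z^Q\ge(1-\theta)z^R$. For $\theta=1/m$ the factor is best possible, even with $m$ identical generators and with $z$ in place of $z^R$.*

*Proof.* (a) Every instance has type $(|S|,\rho,1)$ for some $\rho$. By (3), $\Gamma(|S|,\rho,1)$ is less than $|S|$ and tends to $|S|$ as $\rho\to\infty$. Adding one constant to the cost, the competitor prices and the cap leaves $z$ and $z^Q$ unchanged. A large constant brings the prices of Proposition 5 within a factor $1+\eta$.

(b) In an optimal solution of SBP-R, raise every bid price below $\underline\lambda$ to $\underline\lambda$. A scenario whose spot price was below $\underline\lambda$ still buys $d_s$ from the GC, now at price $\underline\lambda$. Other scenarios are unaffected. All spot prices then lie in $[\underline\lambda,\overline\lambda]$, so we may take $\rho=(\overline\lambda-c_m)/(\underline\lambda-c_m)$. By (3), $\Gamma(N,\rho,1)\le1+\ln\rho$, with convergence as $N\to\infty$. Sharpness follows from Proposition 5 after scaling and translating prices.

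(c) For $s\in S_j$ we have $P_s\ge\mu_sx_s$. The share of generator $j$ is thus at most $(x_s-C_{j-1})/x_s\le\overline q_j/C_j\le\theta$. By (3), $\Gamma<1/(1-\theta)$. For sharpness, use the second version of Proposition 5, where $\overline q_m=C_m/m$. Let $\rho\to\infty$, then $N\to\infty$, then $\theta\uparrow1/m$. □

By (a), closeness of the competitor prices does not by itself make SBP-Q accurate. By (b) and (c), either close margins or small split generators suffice. For $\theta<1$, letting $N\to\infty$ in (3) combines the two effects:

$$\lim_{N\to\infty}\Gamma(N,\rho,\theta)=\frac{1-\theta\rho^{-(1-\theta)/\theta}}{1-\theta}.$$

This limit is the supremum over $N$, because the classes in Theorem 2 are nested. Table 1 lists some values.

| | $\rho=1.01$ | $\rho=1.1$ | $\rho=2$ | $\rho\to\infty$ |
|---|---|---|---|---|
| $\theta=1$ | 0.99 | 8.70 | 40.94 | 100 |
| $\theta=0.5$ | 0.98 | 8.33 | 33.33 | 50 |
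| $\theta=0.1$ | 0.94 | 6.01 | 9.98 | 10 |
| $\theta=0.02$ | 0.78 | 1.98 | 2.00 | 2 |

Table 1: Supremum of the loss $1-z^Q/z$, in percent, when the number of scenarios is unrestricted.

In Proposition 5, the whole gap between $z^Q$ and $z^R$ is due to the fixed quantities. It can also be due almost entirely to the relaxation.

**Proposition 7.** *Over instances with one generator of zero cost and competitor prices in $[1,\rho]$, the supremum of $z^R/z$ is $1+\ln\rho$.*

*Proof.* Corollary 6(b) gives the upper bound. For the lower bound, take the data (4) with $\theta=1$, the cap $\overline\pi=\rho$, an integer $L\ge1$ and capacity $2^{NL}$. For $s=1,\dots,NL$, let $t=\lceil s/L\rceil$. Scenario $s$ has demand $d_s=2^s$, one competitor bid $(\mu_t,d_s+1)$, and probability $\kappa w_t/(L\mu_td_s)$, where $\kappa$ is a normalizing constant.

In SBP-R, bid only at the prices $\mu_t$, with $Q(\mu_t)=2^{tL}$. Scenario $s$ then yields $\mu_td_s$, so $z^R\ge\kappa\Gamma$.

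Now consider one bid $(\pi,q)$. Scenarios with $\mu_t<\pi$ yield nothing. Those with $\mu_t\ge\pi$ and $d_s<q$ yield at most $\pi d_s$, and together contribute at most $\kappa\max_iF_i=\kappa$. Those with $d_s\ge q$ yield at most $\mu_tq$. Since $w_t\le\Gamma$, they contribute at most

$$\frac{\kappa\Gamma}{L}\sum_{s:\,d_s\ge q}\frac q{d_s}\le\frac{2\kappa\Gamma}{L}.$$

Thus $z^R/z\ge\Gamma/(1+2\Gamma/L)$. Let $L\to\infty$ and then $N\to\infty$. □

## 4. Theoretical complexity

In this section all costs are zero, and the capacities are positive integers with sum $C$. A *market* is an instance whose probabilities have not been specified. We write $[\,\cdot\,]$ for the indicator of a condition.

### *4.1. Markets with a prescribed objective*

Given prices $\lambda_1<\dots<\lambda_n$, a *schedule* offers each generator in full at one of these prices. Its cumulative quantities are $Q_i=Q(\lambda_i)$, with $Q_0=0$ and $Q_n=C$.

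The idea is to use residual demand curves that stay between two consecutive integers, and along which revenue is constant except at one price. Such a scenario detects whether a given unit is offered at that price.

**Lemma 8.** *For any capacities and any $n\ge1$, there are prices $\lambda_1<\dots<\lambda_n$ and a market with $nC+1$ scenarios with the following property. For all functions $f_1,\dots,f_n:\{0,\dots,C\}\to[-1,1]$, there is a probability vector $p(f)$ for which*

$$z=z^Q=\kappa(f)+\frac1{32n^2C}\max_{\text{schedules}}\sum_{i=1}^nf_i(Q_i).$$

*The maps $p$ and $\kappa$ are affine. They and the market can be constructed in time polynomial in $n$ and $C$.*

*Proof.* Put $L=4nC$, $\lambda_i=L+i$ and $\overline\pi=\lambda_n$. Scenario $0$ has probability $1/2$, demand $C$ and one competitor bid $(\overline\pi,C+1)$. In it, the GC sells everything it offers at price $\overline\pi$.

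For $1\le q\le C$ and $1\le h\le n$, define

$$K_q=L\big(q-\tfrac12\big),\qquad r_i=\frac{K_q+\frac14[i=h]}{\lambda_i}\quad(1\le i\le n).$$

We have $r_i\ge(q-\frac12)(1-n/L)>q-1$ and $r_i\le(K_q+\frac14)/(L+1)\le q-\frac12$. The $r_i$ are strictly decreasing, because $\lambda_i/4<L/2\le K_q$.

Scenario $(q,h)$ has demand $r_1$, competitor bids $(\lambda_i,r_i-r_{i+1})$ for $i<n$, and a last bid $(\lambda_n,r_n+1)$. Its residual demand at $\pi\le\overline\pi$ is $r_i$, where $\lambda_i$ is the first listed price with $\lambda_i\ge\pi$. No solution earns more than $K_q+\frac14$ in it.

Consider a solution of SBP that offers more than $C-\frac12$ in total. Sort the generators by bid price, and let $j$ be the first one at which the capacities add up to at least $q$. Then $Q^-(\pi_j)\le q-1$ and $Q(\pi_j)>q-\frac12$. By (1), the spot price in scenario $(q,h)$ is $\pi_j$. The profit is $\pi_jr_i$, where $\lambda_i$ is the first listed price with $\lambda_i\ge\pi_j$. Rounding the prices up to listed prices and offering all capacities therefore decreases no profit. In particular, a schedule earns

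$$K_q+\tfrac14\chi_{qh},\qquad\text{where }\chi_{qh}=[Q_{h-1}<q\le Q_h].$$

Now consider a solution that offers at most $C-\frac12$. Compared with any schedule, its expected profit loses at least $\overline\pi/4$ through scenario 0 and gains at most $1/8$ through the others. Hence some schedule is optimal for both SBP and SBP-Q.

It remains to choose the probabilities. Put $a_{qh}=\sum_{i\ge h}(f_i(q)-f_i(q-1))$, and let $\overline a_q$ be the mean of $a_{qh}$ over $h$. Then $|a_{qh}|\le2n$. Every schedule satisfies $\sum_h\chi_{qh}=1$ and

$$\sum_if_i(Q_i)=\sum_if_i(0)+\sum_{q,h}a_{qh}\chi_{qh}.$$

Set

$$p_{qh}=\frac1{2nC}\Big(1+\frac{a_{qh}-\overline a_q}{4n}\Big).$$

These numbers are nonnegative, and $\sum_hp_{qh}=1/(2C)$. The expected profit of a schedule is $\sum_{q,h}a_{qh}\chi_{qh}/(32n^2C)$ plus a term that is affine in $f$ and independent of the schedule. □

We next use the choice of a price to reward a jump of the offer curve from one given quantity to another. Let $b$ divide $m$, and let $y$ assign a weight in $[-1,1]$ to every pair of integers $0\le A<B\le C$. Define

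$$W_b(y)=\max\sum_{k=1}^{m/b}y\big(\overline q(X_1\cup\dots\cup X_{k-1}),\ \overline q(X_1\cup\dots\cup X_k)\big).$$

Here $\overline q(X)$ is the total capacity of $X$, and the maximum is over ordered partitions of the generators into sets $X_k$ of size $b$.

**Lemma 9.** *Suppose that $b$ divides $m$ and that $\overline q_j=M+e_j$, with integers $e_j\ge0$ and $M>\sum_je_j$. In time polynomial in $C$, one can construct a market, a number $\varepsilon>0$ and affine maps $p,\kappa$ such that, for every $y$ as above, the probabilities $p(y)$ give*

$$z=z^Q=\kappa(y)+\varepsilon W_b(y).$$

*Proof.* List the pairs in lexicographic order as $(A_i,B_i)$, $i=1,\dots,n$, and associate price $\lambda_i$ with the $i$th pair. Let $H_i$ vanish except for

$$H_i(A_i)=-1,\qquad H_i(B_i)=1+\frac{y(A_i,B_i)}{4m}.$$

In a schedule, $\lfloor Q_i/M\rfloor$ is the number of generators offered up to $\lambda_i$. Consider

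$$\Phi=\sum_i\big(H_i(Q_i)-H_i(Q_{i-1})\big)-3m\sum_i\big[\,b\nmid\lfloor Q_i/M\rfloor\,\big].$$

Up to a constant, $\Phi$ is a sum of functions of the individual $Q_i$. Each is affine in $y$ and at most $6m$ in absolute value. Lemma 8 thus applies to $\Phi/(6m)$, and it suffices to prove

$$\max\Phi=2m/b+W_b(y)/(4m).\tag{7}$$

An unused price contributes 0 to the first sum in $\Phi$. Call a used price *exact* if $(Q_{i-1},Q_i)=(A_i,B_i)$. An exact price contributes $2+y(A_i,B_i)/(4m)$. Any other used price contributes at most $1+1/(4m)$.

The successive pairs of an ordered partition increase lexicographically, so each of its sets can be offered at its exact price. The resulting schedules have $\Phi\ge2m/b-\frac14$, and the best of them attains the right-hand side of (7).

Consider any other schedule. If it pays a penalty, then $\Phi\le2m+\frac14-3m<0$. If not, every used price carries a multiple of $b$ generators. Then either fewer than $m/b$ prices are used, or exactly $m/b$ are used and one is not exact. In both cases $\Phi\le2m/b-\frac34$. This proves (7). □

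### *4.2. Arbitrary algorithms*

In Multicolored Clique, the vertices of a graph are divided into $k$ color classes, and one seeks a clique with one vertex of each color. This problem is W[1]-hard with parameter $k$ (Fellows et al., 2009). As usual in parameterized complexity, $o(m)$ stands for $m/\omega(m)$ with $\omega$ computable, nondecreasing and unbounded.

**Theorem 10.** *Unless FPT = W[1], no algorithm computes the optimal value of SBP-Q, or of SBP, in time $2^{o(m)}$ times a polynomial in the input size. This holds even with zero costs and integer capacities written in unary.*

*Proof.* Take an instance of Multicolored Clique with $\nu$ vertices and $3\le k\le\nu$. We express it as a partition problem on $O(k^2\log\nu)$ generators, using the standard device of complementary codes.

*Generators and blocks.* Let $\ell=\lceil\log_2\nu\rceil+1$. Give each vertex a distinct *code*, a subset of $\{0,\dots,2\ell-1\}$ that has size $\ell$ and contains 0. There are $\binom{2\ell-1}{\ell-1}\ge2^{\ell-1}\ge\nu$ such subsets.

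For every ordered pair $(a,c)$ of distinct colors, create a group of $2\ell$ generators indexed by $0,\dots,2\ell-1$. Thus $m=2\ell k(k-1)$. For each color $a$, arrange the other colors in a cycle, and let $\mathrm{next}_a(c)$ be the successor of $c$.

An edge $uv$, with $u$ of color $a$ and $v$ of color $c\ne a$, defines a *block* of $b=4\ell$ generators from four distinct groups:

- the code of $u$ in group $(a,c)$, and its complement in group $(a,\mathrm{next}_a(c))$;
- the code of $v$ in group $(c,a)$, and its complement in group $(c,\mathrm{next}_c(a))$.

The blocks of a multicolored clique partition the generators. Conversely, take any partition into blocks. Generator 0 of group $(a,c)$ belongs exactly to the blocks of edges with colors $\{a,c\}$, so one edge is selected for each pair of colors. Group $(a,\mathrm{next}_a(c))$ is then partitioned into one code and one complemented code, and the two codes must agree. Going around the cycle, all selected edges incident to color $a$ have the same endpoint of that color. These endpoints form a clique.

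*Capacities.* We make each block recognizable from its total capacity. For this we use the classical fact that a nonnegative measure with few atoms is determined by its first moments. Number the groups $g=1,\dots,\gamma$, where $\gamma=k(k-1)$. Put $D=4^\ell\gamma^9$ and $M=D^9$. Generator $l$ of group $g$ receives capacity

$$M+2^l\sum_{t=0}^8g^tD^t.$$

For a set $X$ of generators, let $w_X(g)$ be the sum of $2^l$ over its members in group $g$. The nine numbers $\sum_gw_X(g)g^t$, $t=0,\dots,8$, are smaller than $D$. They are therefore the digits of $\overline q(X)-|X|M$ in base $D$. In particular, the hypothesis of Lemma 9 holds.

Suppose that $\overline q(X)=\overline q(F)$ for a block $F$ with groups $g_1,\dots,g_4$. The digits agree, so $\sum_gw_X(g)R(g)=\sum_gw_F(g)R(g)$ for every polynomial $R$ of degree at most 8. The choice $R(g)=\prod_i(g-g_i)^2$ shows that $X$ meets no other group. Lagrange polynomials for $g_1,\dots,g_4$ then give $w_X=w_F$. By uniqueness of binary expansions, $X=F$.

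*The reduction.* Set $y(A,B)=1$ if $B-A$ is the capacity of a block, and $y(A,B)=0$ otherwise. Then $W_b(y)=m/b$ if and only if the graph has a multicolored clique. Since $C$ is polynomial in $\nu$, Lemma 9 builds in polynomial time an instance whose value $z=z^Q$ decides this.

An algorithm as in the statement would decide Multicolored Clique in time $2^{m/\omega(m)}\nu^{O(1)}$. If $\omega(m)\ge2k^2$, the first factor is at most $2^\ell\le4\nu$. Otherwise, $m$ is bounded by a computable function of $k$. Hence FPT = W[1]. □

### *4.3. Dynamic programming*

A *recurrence* of size $K$ is a sequence of $K$ functions, called gates, the last of which is the output. Each gate is one of the following:

- an arbitrary affine function of the input;
- the maximum of two earlier gates;
- a combination $\alpha g'+\beta g''$ of two earlier gates, with constants $\alpha,\beta>0$.

For a fixed market, the input is the probability vector. The recurrence may depend on the market in any way, which allows any choice of states and any elimination of states based on capacities, costs or residual demands. The DP for SBP-Q in Proposition 10 of De Boeck et al. has this form. Its size is $O(nm2^m)$ for $n$ prices.

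We need a bound for the assignment function $\mathrm{as}(x)=\max_\sigma\sum_kx_{k\sigma(k)}$, where $\sigma$ ranges over the permutations of $\{1,\dots,m\}$. Exponential bounds are due to Jerrum & Snir (1982) and, with scalar multiplications, to Hertrich & Stargalla (2026). We claim no novelty for the next lemma, and include a proof because we need base 2 in this exact model. The normalization follows Hertrich & Loho (2024).

**Lemma 11.** *For $m\ge2$, a recurrence that computes $\mathrm{as}(x)$ in a neighborhood of 0 has size at least $\frac12\binom m{\lfloor m/2\rfloor}$.*

*Proof.* Replace every gate by its directional derivative at 0. Affine gates become linear and combinations remain combinations. A maximum remains a maximum or becomes a copy of one argument. The output now equals $\mathrm{as}$ everywhere. Delete the gates that do not lead to the output.

Each gate is $g(x)=\max_{u\in U_g}\langle u,x\rangle$ for a finite set $U_g$ of matrices, built from singletons by unions and by the operation $\alpha U_{g'}+\beta U_{g''}$. The convex hull of the output set is the set of doubly stochastic matrices. The output set thus contains every permutation matrix. It also contains a translate of a positive multiple of each $U_g$, as one sees by following a path from $g$ to the output. Hence all matrices of $U_g$ have the same row sums and the same column sums.

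Subtract from $U_g$ its entrywise minimum, obtaining a set $V_g$ of nonnegative matrices. This does not change the output set. For the three kinds of gates, respectively,

$$V_g=\{0\},\qquad V_g=(V_{g'}+E')\cup(V_{g''}+E''),\qquad V_g=\alpha V_{g'}+\beta V_{g''},$$

where $E',E''\ge0$ are fixed matrices.

Say that $g$ *supports* $\sigma$ if some matrix of $V_g$ vanishes outside the cells $(k,\sigma(k))$. In that case, row $k$ and column $\sigma(k)$ have equal sums at $g$. Call $g$ *heavy* if more than $m/2$ rows have the same positive sum at $g$. The output is heavy and supports every $\sigma$. Linear gates are not heavy.

Fix $\sigma$, and consider a gate that supports it. At a combination, both arguments support $\sigma$, and we call both eligible. At a maximum, some argument, say $g'$, supports $\sigma$ and has $E'$ vanishing outside the cells of $\sigma$. We call one such argument eligible. Starting from the output, move to a heavy eligible argument as long as there is one. The walk stops at a heavy gate $g$.

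CASE 1: $g$ is a combination. Classify rows and columns by the pair of their sums at $g'$ and $g''$. Then $\sigma$ maps each row class onto the corresponding column class.

CASE 2: $g$ is a maximum with eligible argument $g'$. Each nonzero row of $E'$ forms its own class, and $E'$ determines its image under $\sigma$. Classify the zero rows and zero columns of $E'$ by their sums at $g'$. Again the image of each class is determined.

In both cases, the row sum at $g$ is constant on each class. A class with more than $m/2$ rows would meet the rows that make $g$ heavy, so this sum would be positive. An eligible argument would then be heavy, a contradiction. Thus all class sizes $n_i$ are at most $m/2$.

The classes and their images depend only on the stopping gate and, in Case 2, on its eligible argument. There are at most $2K$ such choices. By log-convexity of the factorial, each accounts for at most $\prod_in_i!\le\lfloor m/2\rfloor!\,\lceil m/2\rceil!$ permutations. Since all $m!$ permutations are accounted for, the bound follows. □

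**Theorem 12.** *For every $m\ge2$, there is a market of size polynomial in $m$, with $m$ generators of zero cost, for which every recurrence that computes $z^Q$, or $z$, for all probability vectors has size at least*

$$\frac12\binom m{\lfloor m/2\rfloor}-2=\Omega(2^m/\sqrt m).$$

*Proof.* Apply Lemma 9 with $\overline q_j=m^2+j$, $M=m^2$ and $b=1$. For $x\in[-1,1]^{m\times m}$, set $y(A,B)=x_{kj}$ if $\lfloor A/m^2\rfloor=k-1$ and $B-A=\overline q_j$. Set all other weights to 0. Then $W_1(y)=\mathrm{as}(x)$.

Substituting $p(y)$ into the recurrence keeps its affine gates affine. Two more gates subtract $\kappa(y)$ and divide by $\varepsilon$. Lemma 11 now applies. □

### *4.4. Linear formulations*

An *exact linear formulation* of SBP-Q on a market consists of a polyhedron $Y$ and affine functions $\varphi_s$, all independent of $p$, such that

$$z^Q=\max_{w\in Y}\sum_sp_s\varphi_s(w)$$

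for every probability vector $p$. The definition for SBP is the same. Any number of auxiliary variables is allowed.

We use the theorem of Rothvoss (2017): for even $m$, a polyhedron that maps affinely onto the perfect matching polytope of the complete graph on $m$ vertices needs $2^{\Omega(m)}$ inequalities.

**Theorem 13.** *For every even $m$, there is a market of size polynomial in $m$, with $m$ generators of zero cost, on which every exact linear formulation of SBP-Q or SBP has $2^{\Omega(m)}$ inequalities.*

*Proof.* Apply Lemma 9 with $M=4m^4$, $\overline q_j=M+2mj^2+j$ and $b=2$. For $j\ne j'$, the sum $\overline q_j+\overline q_{j'}$ determines $j+j'$ and $j^2+j'^2$, hence the pair $\{j,j'\}$. Given edge weights $x_{jj'}\in[-1,1]$, set $y(A,B)=x_{jj'}$ if $B-A=\overline q_j+\overline q_{j'}$, and set all other weights to 0. Then $W_2(y)$ is the maximum weight $h(x)$ of a perfect matching.

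Substituting $p(y)$, subtracting $\kappa(y)$ and dividing by $\varepsilon$ gives affine maps $a$ and $T$ with

$$h(x)=\max_{w\in Y}\big(a(w)+\langle x,T(w)\rangle\big)\qquad(\|x\|_\infty\le1).$$

Taking $x=0$ shows that $Y_0=\{w\in Y:a(w)=0\}$ is the face on which $a$ is maximal. For $w\in Y_0$ we have $\langle x,T(w)\rangle\le h(x)$ for all $x$, so $T(w)$ lies in the matching polytope.

Conversely, $Y$ has a finite subset on which every linear objective bounded above attains its maximum. For fixed $x$ and small $t>0$, the maximum of $a+t\langle x,T\rangle$ is therefore attained in $Y_0$. Hence $h(x)=\max_{w\in Y_0}\langle x,T(w)\rangle$ for every $x$, and $T(Y_0)$ is the whole matching polytope. The face $Y_0$ needs no more inequalities than $Y$, so Rothvoss's theorem gives the result. □

## 5. Conclusion

Full-capacity bidding has no constant guarantee, but its worst-case loss is given exactly by $\Gamma(N,\rho,\theta)$. The loss is small when the split generators earn a small share of the profit, or when their margins vary little. In terms of these parameters, solving SBP-Q exactly guarantees no more than rounding SBP-R in polynomial time. We have not measured the parameters on the test instances of De Boeck et al., so we do not claim that they fully explain the gaps observed there.

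For exact solution, the factor $2^m$ cannot be replaced by $2^{o(m)}$ unless FPT = W[1]. Among the recurrences of Section 4.3, its base cannot be lowered at all. Our results leave open whether an algorithm of another kind can reach a base below 2. Also open are the exact worst case of $z^R/z$ for fixed $N$ or for $\theta<1$, and the extension of Theorem 2 to convex production costs.
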